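# Counting the constraints in thin formulations of the distance-based critical node problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-based critical node problem asks for a set of nodes whose deletion leaves few node pairs within $k$ hops. The thin formulation of Salemi and Buchanan has one binary variable per node and per close pair. Even for nonnegative connection costs, it can have order $n^{k+1}$ constraints. We ask how few constraints an integer program in the same variables can have in the worst case, when $k$ is fixed and the constraints must be correct for every deletion set.

For nonnegative costs, we give a formulation with $\tilde O(n^{\lceil k/2\rceil+1})$ constraints. We prove that $n^{\lceil k/2\rceil-1-o(1)}$ are necessary if the coefficients are integers of $n^{o(1)}$ bits, as ours are. Under the same restriction, the answer in terms of the number $m$ of edges is $m^{k/3\pm O(1)}$.

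Two further results allow arbitrary real coefficients. Describing the integer points of the partial dominant takes $\Theta(n^k)$ constraints for $k\ge2$. For costs of arbitrary sign, $O(n^2)$ constraints suffice when $k\le3$, whereas $2^{\Theta(n)}$ are needed when $k\ge4$.

*Key words:* critical node; distance constraint; integer program; formulation size; partial dominant; polynomial threshold function

## 1. Introduction

An integer program with few variables often needs many constraints. The distance-based critical node problem (DCNP) is an example. One deletes vertices from a graph, subject to a budget, and pays a connection cost for each pair that stays within distance $k$.

Veremyev et al. (2015) model the problem with a variable for every pair and every distance up to $k$. Salemi and Buchanan (2022) keep only a variable $y_v$ for deleting a vertex and a variable $x_e$ for a pair staying close. Their *thin* formulation is the fastest in their experiments. However, it has a constraint for each of up to order $n^{k+1}$ short induced paths. When connection costs can be negative, it has exponentially many more.

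This paper determines how far these counts can be reduced without new variables. The difficulty is that the pair variables can do extra work. If $u$ and $v$ have an intact common neighbor, then $x_{\{u,v\}}=(1-y_u)(1-y_v)$. A linear constraint in $(x,y)$ can therefore act as a quadratic constraint in $y$.

We use this observation to cut the exponent roughly in half. Our main result is that the exponent cannot be lowered by more than a further additive 2, as long as the coefficients are integers of $n^{o(1)}$ bits. Table 1 collects the results.

**Table 1.** Worst-case number of constraints for hop-based distances and fixed $k\ge2$. Starred bounds assume integer coefficients of $n^{o(1)}$ bits.

| Requirement | Thin formulation | Sufficient | Necessary |
|---|---|---|---|
| Integer points of the partial dominant | $O(n^{k+1})$ | $O(n^k)$ | $\Omega(n^k)$ |
| Nonnegative costs | $O(n^{k+1})$ | $\tilde O(n^{\lceil k/2\rceil+1})$ | $n^{\lceil k/2\rceil-1-o(1)}$ (\*) |
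| Nonnegative costs, in terms of $m$ | $O(m^{\lceil (k+1)/2\rceil})$ | $\tilde O(m^{\lceil (k+2)/3\rceil})$ | $m^{\lfloor (k-1)/3\rfloor-o(1)}$ (\*) |
| Arbitrary costs, $k=3$ | $2^{\Theta(n)}$ | $O(n^2)$ | |
| Arbitrary costs, $k\ge4$ | $2^{\Theta(n)}$ | $2^{O(n)}$ | $2^{\Omega(n)}$ |

For nonnegative costs and unrestricted coefficients, we prove only the weaker lower bound $n^{k/24-3}$. All results concern correctness at integer points. We do not claim that the smaller formulations have strong LP relaxations.

**Outline.** Section 2 fixes the model and reviews earlier work. Section 3 gives the smaller formulations, and Section 4 gives the lower bounds. Section 5 lists open questions. Two lemmas on quadratic polynomials are proved in the Supplement.

## 2. Background and Related Work

### 2.1. Notation and Terminology

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $N(v)$ be the neighborhood of $v$. Distances count hops, and $E^k$ is the set of pairs at distance at most $k$. Unless stated otherwise, $k\ge2$ is fixed and hidden constants may depend on it. The notation $\tilde O$ hides a power of $\log n$. Logarithms and entropies are in base 2.

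For $D\subseteq V$, let $y^D$ be its characteristic vector. For $e=\{i,j\}\in E^k$, let $x^D_e=1$ if $i,j\notin D$ and $\operatorname{dist}_{G-D}(i,j)\le k$, and let $x^D_e=0$ otherwise. We call $(x^D,y^D)$ a *true point*. Vertices outside $D$ are *intact*.

**Definition 1.** Consider a system of linear inequalities in binary variables $(x,y)\in\{0,1\}^{E^k}\times\{0,1\}^V$. The system is

- *sound* if every true point is a solution and every solution $(x,y^D)$ has $x\ge x^D$;
- *dominant* if its solutions are exactly the binary points $(x,y^D)$ with $x\ge x^D$;
- *exact* if its solutions are exactly the true points.

Its *size* is the number of inequalities, with an equation counted as two.

A system is sound precisely when fixing $y=y^D$ and minimizing $c^Tx$ gives $c^Tx^D$ for all $D$ and all $c\ge0$. It is exact precisely when this holds for all $c$. Adding the budget constraint then gives a formulation of DCNP.

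### 2.2. Formulations for Critical Node Problems

The thin formulation contains the connector inequalities

$$x_{\{i,j\}}+\sum_{v\in C}y_v\ge1, \tag{1}$$

where $C$ ranges over the induced $i,j$-paths with at most $k$ edges. These form a dominant system. Together with the budget and the variable bounds, they define the *partial dominant* of Salemi and Buchanan, whose Lemma 6 bounds their number. Adding an inequality for each minimal length-bounded separator makes the system exact.

When there is no distance bound, transitivity gives a formulation in node and pair variables with $O(n^3)$ constraints (Arulselvan et al. 2009). Veremyev et al. (2014) reduce this to $O(n^2)$ by aggregation, a device that we also use. Path-based formulations appear in Di Summa et al. (2012) and Alozie et al. (2021). Croella et al. (2026) give a recent review. We know of no earlier lower bound that applies to all formulations of DCNP in the thin variables.

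### 2.3. Lower Bounds without Additional Variables

Jeroslow (1975) and Kaibel and Weltge (2015) bound the size of integer programs by finding infeasible points that no single valid inequality can cut off together. Proposition 3 applies their method. For sound and exact systems, the products supplied by the $x$ variables make the question one about quadratic threshold functions.

Lemma 3 uses the discrepancy method of Babai et al. (1992), which Håstad and Goldmann (1991) and Nisan (1993) applied to threshold gates. The sharp exponent comes from Lemma 2, which is new to our knowledge. Its input distribution is of the kind used for set disjointness (Razborov 1992). Its separation of structured from high-rank behavior is in the spirit of regularity lemmas for polynomial threshold functions (De and Servedio 2014).

## 3. New Formulations

### 3.1. Aggregated Formulations

**Proposition 1.** *Every graph has a dominant system of size $O(n^k)$.*

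*Proof.* Use (1) for the edges. For each path $v_0,\dots,v_\ell$ with $2\le\ell\le k$, let $S=N(v_0)\cap N(v_2)$ and impose
$$x_{\{v_0,v_\ell\}}+\sum_{t\ne1}y_{v_t}\ \ge\ \frac1{|S|}\sum_{v\in S}(1-y_v).$$
This inequality does not depend on $v_1$, so there are $O(n^k)$ of them. A binary point violates it exactly when $x_{\{v_0,v_\ell\}}=0$, all $v_t$ with $t\neq1$ are intact, and some vertex of $S$ is intact. □

**Proposition 2.** *For $k\in\{2,3\}$, every graph has an exact system of size at most $4|E^k|$.*

*Proof.* For each $e=\{i,j\}\in E^k$, impose $x_e\le1-y_i$ and $x_e\le1-y_j$. If $e\in E$, add $x_e+y_i+y_j\ge1$. This forces $x_e=(1-y_i)(1-y_j)$.

If $e\notin E$, let $\sigma_e$ be the sum of $1-y_v$ over the paths $i,v,j$. When $k=3$, also add $x_{\{u,v\}}$ for each path $i,u,v,j$. Then $\sigma_e$ counts the short $i,j$-paths with intact interior. Impose $x_e\le\sigma_e\le n^2(x_e+y_i+y_j)$. □

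### 3.2. The Skeleton Formulation

Proposition 1 aggregates over one vertex of a path. With products, we can aggregate over half of the vertices at once.

For each pair $e=\{u,v\}\in E^2$, impose
$$x_e\le1-y_u,\qquad x_e\le1-y_v,\qquad \sum_{v'\in N(u)\cap N(v)}(1-y_{v'})\le n(x_e+y_u+y_v). \tag{2}$$
If $e\in E$, include $x_e+y_u+y_v\ge1$ in (2) as well. True points satisfy (2). In any binary solution of (2), pairs at distance at most 2 in $G-D$ have $x_e=1$. Moreover, pairs with an intact common neighbor have $x_e=(1-y_u)(1-y_v)$.

**Definition 2.** A *skeleton* is obtained from a path $v_0,\dots,v_\ell$ with $3\le\ell\le k$ by erasing some interior vertices, no two consecutive. It records the sequence $F$ of remaining vertices and the set $T$ of erased positions.

For $t\in T$, let $S_t=N(v_{t-1})\cap N(v_{t+1})$ and $\sigma_t=\sum_{v\in S_t}(1-y_v)$. For a positive integer $\gamma$, define the linear expression
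$$\pi_t(\gamma)=1-\frac{2\sigma_t}{\gamma}+\frac1{\gamma^2}\Big(\sigma_t+2\sum_{e\in\binom{S_t}2}x_e\Big).$$
If a binary point satisfies (2) and $F$ is intact, the term in parentheses equals $\sigma_t^2$. In that case,
$$\pi_t(\gamma)=(\sigma_t/\gamma-1)^2. \tag{3}$$

Let $\Gamma$ be the set of integers $\lceil(1+1/k)^j\rceil\le n$ with $j\ge0$. For each choice of $(\gamma_t)_{t\in T}\in\Gamma^T$, the skeleton gives the inequality
$$x_{\{v_0,v_\ell\}}+\sum_{t\in T}\pi_t(\gamma_t)+(kn+1)\sum_{v\in F}y_v\ \ge\ 1. \tag{4}$$

**Theorem 1.** *For fixed $k\ge2$, every graph has a sound system of size*
$$\tilde O\big(\min\{n^{\lceil k/2\rceil+1},\ m^{\lceil(k+2)/3\rceil}\}\big)$$
*whose coefficients are integers of $O(\log n)$ bits.*

*Proof.* Choose one skeleton for each path with between 3 and $k$ edges, and impose (2) and (4). Note that $|T|\le k/2$.

We first check that a true point satisfies (4). If a vertex of $F$ is deleted, this follows from $\pi_t\ge-2n$. Otherwise (3) applies, so every $\pi_t$ is nonnegative. If some $\sigma_t=0$, then $\pi_t=1$. If all $\sigma_t\ge1$, then $G-D$ has a $v_0,v_\ell$-walk of length $\ell$, so $x_{\{v_0,v_\ell\}}=1$.

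Now take a binary solution and an intact path $v_0,\dots,v_\ell$ with $3\le\ell\le k$. Each $\sigma_t$ of its skeleton is a positive integer. Hence some $\gamma_t\in\Gamma$ has $\gamma_t\le\sigma_t<(1+1/k)\gamma_t$. By (3), $\sum_t\pi_t(\gamma_t)\le|T|/k^2<1$. So (4) forces $x_{\{v_0,v_\ell\}}=1$, and the system is sound.

It remains to count. Erasing the odd interior positions leaves at most $\lceil k/2\rceil+1$ vertices. Erasing instead the interior positions $t\equiv2\pmod 3$ leaves at most $\lceil(k+2)/3\rceil$ pieces. Each piece is an oriented edge or a non-isolated vertex, so it has at most $2m$ possibilities. Every skeleton gives $O((\log n)^{k/2})$ inequalities, and (2) has size $O(\min\{n^2,m^2\})$. Multiplying (4) by $\prod_t\gamma_t^2\le n^k$ clears its denominators. □

## 4. Lower Bounds

### 4.1. The Partial Dominant

The upper bounds on $x$ in (2) are discarded when one passes to the partial dominant. The next result shows that the saving in Theorem 1 is then lost.

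**Proposition 3.** *For fixed $k\ge2$, there are graphs with at most $n$ vertices on which every dominant system has size $\Omega(n^k)$.*

*Proof.* Take layers $V_0,\dots,V_k$ of $w=\lfloor n/(k+1)\rfloor$ vertices each, and join consecutive layers completely. Set $x$ to 0 on the pairs between $V_0$ and $V_k$ and to 1 elsewhere. For a set $C$ with one vertex per layer, the point $(x,y^{V\setminus C})$ must be cut off.

Suppose that two such sets $C,C'$ differ in two layers. Choose $u\in C\setminus C'$ and $u'\in C'\setminus C$ in different layers. Each of the sets $C-u+u'$ and $C'-u'+u$ misses a layer, so the corresponding points are solutions. These two points have the same sum as the points of $C$ and $C'$. Hence no inequality of the system cuts off both $C$ and $C'$.

One inequality therefore cuts off at most $w$ of the $w^{k+1}$ points. □

### 4.2. Reduction to Quadratic Polynomials

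In a general graph, the pair variables may carry more information than products. The following construction prevents this.

**Definition 3.** A *spined graph* has layers $V_0,\dots,V_k$, some edges between consecutive layers, and a path $h_1,\dots,h_k$ called the *spine*. Each $h_t$ is adjacent to all of $V_{t-1}\cup V_t$. A pair with one vertex in $V_0$ and one in $V_k$ is *long*.

**Lemma 1.** *Let $D$ avoid the spine. If $e=\{u,v\}$ is not long, then $x^D_e=(1-y^D_u)(1-y^D_v)$. If $e$ is long, then $x^D_e=1$ exactly when an intact $u,v$-path consists of one vertex from each layer.*

*Proof.* Vertices in layers $s<t$ are joined through the spine by $t-s+1$ edges. This is at most $k$ unless the pair is long. Vertices in the same layer share a spine neighbor. Every vertex is within $k$ steps of every spine vertex along the spine. This proves the first claim.

Give $V_t$ height $t$ and $h_t$ height $t-\frac12$. No edge changes the height by more than 1. A path from $V_0$ to $V_k$ with at most $k$ edges must therefore gain exactly 1 at each step, so it avoids the spine. □

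### 4.3. Nonnegative Connection Costs

Consider $g$ *groups* of $w$ *items*. Each item has a left bit and a right bit. It is *on* in state $11$ and *off* in the states $\Omega=\{00,10,01\}$. A point $z\in\{0,1\}^{2gw}$ is *open* if every group has an item that is on.

A *transversal* $I$ contains one item from each group. In the random point $z^I$, the items of $I$ are on, and the other items have independent uniform states in $\Omega$.

**Lemma 2.** *Fix $g\ge2$, and let $L$ be a sufficiently large integer in terms of $g$. Let $p$ be a multilinear polynomial of degree at most 2 with integer coefficients whose absolute values sum to at most $2^L$. Suppose that $p(z)\le0$ whenever $z$ is not open. Then there are a group $j^*$ and a set $X$ of at most $L^{400}$ items such that*
$$\Pr[p(z^I)>0]\le2^{-gL}$$
*for every transversal $I$ that has an item lying neither in $X$ nor in group $j^*$.*

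The proof is in Section A of the Supplement. We have not optimized the exponent 400.

**Theorem 2.** *Fix $k\ge3$. For all large $n$, there is a graph with at most $n$ vertices with the following property. For every $L\ge\log n$, each sound system whose coefficients and right-hand sides are integers of absolute value at most $2^L$ has size*
$$\Omega\big((n/L^{400})^{\lceil k/2\rceil-1}\big).$$
*For $k\ge4$, the same holds with exponent $\lfloor(k-1)/3\rfloor$ on a graph with $\Theta(n)$ edges.*

*Proof.* Let $g=\lceil k/2\rceil$ and $w=\Theta(n)$. We build a spined graph in which each item of group $j$ is an edge. Its left end lies in $V_{2j-2}$ and its right end in $V_{2j-1}$, and these edges form a perfect matching between the two layers. Any remaining layer is a single vertex. All other consecutive layers are joined completely.

A point $z$ specifies a deletion set: delete the ends whose bit is 0. By Lemma 1, some long pair stays close exactly when $z$ is open.

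Define a binary point $\xi(z)$ as follows. Its $y$-part is this deletion set. Its $x$-part is 0 on long pairs and $(1-y_u)(1-y_v)$ on every other pair $\{u,v\}$. If $z$ is not open, then $\xi(z)$ is a true point. If $z$ is open, a sound system must cut off $\xi(z)$.

Fix one inequality, and let $p(z)$ be the signed amount by which $\xi(z)$ violates it. Then $p$ is a multilinear polynomial of degree at most 2, and $p\le0$ on points that are not open. Its absolute coefficients sum to at most $(2n^2+1)2^L\le2^{L'}$, where $L'=\lceil4L\rceil$.

Choose $I$ uniformly at random. By Lemma 2, the inequality cuts off $\xi(z^I)$ with probability at most
$$2^{-gL'}+(L'^{400}/w)^{g-1}\le2\,(L'^{400}/w)^{g-1}.$$
Every $\xi(z^I)$ must be cut off by some inequality, which proves the first bound.

For the second bound, let $g=\lfloor(k+2)/3\rfloor$ and place group $j$ in layers $3j-3$ and $3j-2$. Make every other layer a single vertex. This graph has $\Theta(n)$ edges, and the argument is unchanged. □

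### 4.4. Arbitrary Costs and Arbitrary Coefficients

Let $q$ be a power of 2, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Let $\mathcal G$ be the set of triples $(\alpha,\beta,\gamma)\in(\mathbb F_q^r)^3$ with $\operatorname{Tr}(\alpha_j\beta_j\gamma_j)=0$ for all $j\le r$. Its density is at least $2^{-r}$.

**Lemma 3.** *Let $p=p_1(\alpha,\beta)+p_2(\beta,\gamma)+p_3(\alpha,\gamma)$ be integer-valued, with $|p|\le2^L$ and $L\ge1$. If $p\le0$ outside $\mathcal G$, then a uniform triple satisfies $\Pr[p>0]=O(L)\,(2/q)^{r/4}$, with an absolute constant.*

The proof is in Section B of the Supplement.

**Theorem 3.** *Allow arbitrary real coefficients. For each statement below and all large $n$, there is a graph with at most $n$ vertices for which it holds.*

1. *For fixed $k\ge4$, every exact system has size $2^{\Omega(n)}$.*
2. *For fixed $k\ge2$, every sound system has size at least $n^{k/24-3}$.*
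3. *For a suitable $k=\Theta(n)$, every sound system has size $2^{\Omega(n)}$.*

*Proof.* A *block of type* $\tau\in\mathbb F_2$ has three layers, indexed by $\mathbb F_q$, $\mathbb F_q^2$ and $\mathbb F_q$. Join $\alpha$ in the first layer to $(\beta,\alpha\beta)$ for every $\beta$. Join $(\beta,\mu)$ to $\gamma$ in the third layer when $\operatorname{Tr}(\mu\gamma)=\tau$.

A triple $(\alpha,\beta,\gamma)$ keeps intact only $\alpha$, the vertices $(\beta,\cdot)$, and $\gamma$. An intact path then crosses the three layers exactly when $\operatorname{Tr}(\alpha\beta\gamma)=\tau$. We use $r$ blocks, and block $j$ is controlled by $(\alpha_j,\beta_j,\gamma_j)$.

For statement 1, place $r$ disjoint blocks of type 1 side by side in layers $V_1,V_2,V_3$. For statements 2 and 3, place $r=\lfloor(k+1)/3\rfloor$ blocks of type 0 one after another. In both cases, each remaining layer is a single vertex. Consecutive layers that do not share a block are joined completely. Finally, add a spine.

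Define $\xi(\alpha,\beta,\gamma)$ as in the proof of Theorem 2, except that for statement 1 the unique long pair receives the value 1. By Lemma 1, $\xi$ is a true point outside $\mathcal G$, and it must be cut off on $\mathcal G$.

Every linear inequality on $\{0,1\}^d$ is equivalent to one with integer coefficients of $O(d\log d)$ bits (Muroga et al. 1961). Here $d\le n^2$. Each coordinate of $\xi$ depends on at most two of $\alpha,\beta,\gamma$. So Lemma 3 applies to the violation of each inequality, and the size of the system is at least
$$\frac{2^{-r}}{O(n^2\log n)\,(2/q)^{r/4}}=\frac{(q/32)^{r/4}}{O(n^2\log n)}.$$
For statements 1 and 3, take $q=64$ and $r=\Theta(n)$. For statement 2, take $q=\Theta(\sqrt n)$ and use $r\ge(k-1)/3$. □

**Remark 1.** Suppose that a system only has to be correct for deletion sets of at most $b$ vertices. Padding our graphs with isolated vertices gives the same lower bounds with $b$ in place of $n$. They therefore say nothing about constant budgets.

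## 5. Conclusion and Future Work

For nonnegative costs and integer coefficients of $n^{o(1)}$ bits, the smallest formulations in the thin variables have $n^{k/2\pm O(1)}$ constraints in the worst case. This is about the square root of the number of connector inequalities. The partial dominant admits no such saving, so the seemingly unnecessary bounds $x_{\{u,v\}}\le1-y_u$ affect the size of a model. For costs of arbitrary sign, polynomial size is possible for $k\le3$ and impossible for each fixed $k\ge4$.

Three questions remain. Theorems 1 and 2 leave a gap of $n^{2+o(1)}$. We do not know whether Theorem 2 holds for coefficients of unrestricted size. Finally, we have not tested whether inequalities (4) are useful as lazy constraints.

# Supplement: Proofs from Section 4

## A. Proof of Lemma 2

We will change $z^I$ into a point that is not open, without decreasing $p$. The change turns one item off and turns on an item in another group. Each of these two switches also rearranges some off items, so that it interacts only weakly with the rest of the point. Either the remaining interaction is zero, or further rearrangements gain enough to pay for it.

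### A.1. Preliminaries

Set $M=L^5$. An event is *likely* if it fails with probability $e^{-\Omega(L^2)}$. For large $L$, any $L^{O(1)}$ likely events hold together except with probability at most $2^{-gL}$.

Let $\bar z$ be the vector with all entries $1/3$. Vector norms are Euclidean, and $\Pi_W$ denotes orthogonal projection onto $W$. Besides the Chernoff and Hoeffding bounds, we use two known facts.

- **(F1)** A digraph on $N$ vertices with out-degrees at most $\Delta$ has an independent set of size at least $N/(2\Delta+1)$. This follows from Turán's theorem.
- **(F2)** Let $A\neq0$ be a matrix, $v$ a vector, and $\varepsilon$ a vector of independent uniform signs. Then
$$\Pr\big[\|A\varepsilon-v\|<\tfrac12\|A\|_F\big]\le2\exp\big(-c_0\|A\|_F^2/\|A\|_{\rm op}^2\big)$$
for an absolute constant $c_0>0$ (Rudelson and Vershynin 2013, Corollary 2.4).

**Lemma 4.** *Fix a transversal $I$ and a subspace $W\subseteq\mathbb R^{2gw}$.*

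1. *If $\dim W\le M$, then $\|\Pi_W(z^I-\bar z)\|\le M$ is likely.*
2. *If $\dim W=L^2$, then $\|\Pi_W(z^I-\bar z)\|\ge1$ is likely.*

*Proof.* For a unit vector $e$, the mean of $\langle e,z^I-\bar z\rangle$ has absolute value at most $\sqrt{2g}$. By Hoeffding's inequality over the items, its deviation from the mean is likely at most $L$. Applying this to an orthonormal basis of $W$ gives the bound $\sqrt M(L+\sqrt{2g})\le M$.

For the second claim, generate each item $i\notin I$ in two steps. First choose two of the three off states, and then choose one of these two. The difference $f_i$ of the two states is, up to sign, equally likely to be the left unit vector, the right unit vector, or their difference.

The terms $\|\Pi_Wf_i\|^2$ are independent and lie in $[0,2]$. Their sum has mean at least $(L^2-2g)/3$, so it is likely at least $L^2/4$. In that case, the matrix $A$ with columns $\Pi_Wf_i/2$ has $\|A\|_F\ge L/4$ and $\|A\|_{\rm op}\le1$. Now apply (F2) to the second step. □

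A *pool* is a set $P$ of $M$ items from one group. If $P$ is in state $s$, the terms of $p$ that mix bits of $P$ with other bits can be written as $\langle u_P(s),z\rangle$. Here $u_P(s)$ is an integer vector that is linear in $s$ and vanishes on the bits of $P$. Let $\phi_P(s)$ be the value of $p$ when $P$ is in state $s$ and all other bits equal $1/3$.

Changing the state of $P$ from $s$ to $s'$ in a point $z$ changes $p$ by
$$\phi_P(s')-\phi_P(s)+\langle u_P(s')-u_P(s),\,z-\bar z\rangle. \tag{5}$$
We only ever change left bits. The vector $u_P(s')-u_P(s)$ then lies in a fixed subspace $W_P$ of dimension at most $M$.

A *$\rho$-partition* of $\Omega^P$ is a partition into cells such that any two states $s,s'$ in a cell satisfy three conditions:

- they have the same right bits;
- $\phi_P(s)=\phi_P(s')$;
- $\|u_P(s)-u_P(s')\|\le\rho$.

Consider the entropy of the cell containing a uniform state, conditioned on that state's right bits. Let $H_\rho(P)$ be the minimum of this entropy over all $\rho$-partitions.

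### A.2. Choosing a Scale

**Lemma 5.** *There are a number $\rho>0$ and a set $U$ containing all but at most $(L+1)M^{77}$ items, such that every pool $P\subseteq U$ has $H_\rho(P)\le M/6$. Moreover, one of the following holds:*

- *(a) $\rho=1/2$;*
- *(b) $U$ contains $M^{76}$ disjoint pools with $H_{\rho/2}(P)>H_\rho(P)+L^3$.*

*Proof.* Let $\rho_t=2^{L-t}$. We construct sets $U_t$ in which every pool has $H_{\rho_t}(P)\le(t+1)L^3$.

Any two vectors $u_P(s)$ are within distance $2^L$ of each other. Also, $9\phi_P(s)$ is an integer of absolute value at most $9\cdot2^L$. Hence $H_{\rho_0}(P)\le L+5$, and $U_0$ can be the set of all items.

Given $U_t$ with $t\le L$, take a maximal family of disjoint pools in $U_t$ with $H_{\rho_{t+1}}(P)>(t+2)L^3$. If it has at least $M^{76}$ members, stop with $U=U_t$ and $\rho=\rho_t$. This is case (b). Otherwise, remove its items to obtain $U_{t+1}$.

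If we reach $t=L+1$, we are in case (a). In both cases, the entropy bound is at most $(L+2)L^3\le M/6$. □

Fix this $U$ and $\rho$. For each pool in $U$, fix a $\rho$-partition that attains $H_\rho(P)$.

### A.3. Gaining by Rearranging Off Items

**Lemma 6.** *In case (b), there is a set $X_1$ of $M^{23}$ items with the following property. For every transversal $I$, it is likely that $p(z^I)$ can be increased by at least $\rho M^{12}$ by changing left bits of items in $X_1\setminus I$, while keeping these items off.*

*Proof.* **Step 1: choose pools that barely interact.** Let $P,P'$ be distinct pools from case (b). Let $\omega(P,P')$ be the sum, over an orthonormal basis of $W_P$, of the squared entries on the bits of $P'$. Then $\sum_{P'}\omega(P,P')\le M$. So at most $M^{53}$ pools $P'$ have $\omega(P,P')>M^{-52}$.

By (F1), we can select $M^{22}$ pools such that any two distinct selected pools satisfy
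$$\big\|v|_{P'}\big\|\le M^{-26}\|v\|\qquad\text{for all }v\in W_P. \tag{6}$$
Let $X_1$ be the union of the selected pools.

**Step 2: many cells extend in many directions.** Let $\mathcal C$ be a cell of a selected pool $P$, with the uniform distribution. Let $\eta(\mathcal C)$ be the least entropy of a partition of $\mathcal C$ into sets on which $u_P$ has diameter at most $\rho/2$. Since $|\mathcal C|\le2^M$, we have $\eta(\mathcal C)\le M$.

Refining every cell in this way gives a $\rho/2$-partition. By (b), the cell of a uniform state therefore has $\mathbb E\,\eta(\mathcal C)>L^3$. Call a cell *rich* if $\eta(\mathcal C)\ge L^3/2$. A uniform state lies in a rich cell with probability at least $L^3/(2M)\ge1/M$.

For $s\in\mathcal C$, let $v(s)=u_P(s)-\mathbb E_{\mathcal C}\,u_P$. Then $v(s)\in W_P$ and $\|v(s)\|\le\rho$. Put $\lambda=\rho^2/(64M^2)$. We claim that on a rich cell, the covariance matrix of $v$ has at least $L^2$ eigenvalues that are at least $\lambda$.

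Suppose not, and let $\Pi$ project onto the span of the eigenvectors with eigenvalue at least $\lambda$. Then $\mathbb E\|v-\Pi v\|^2\le M\lambda$. So the states with $\|v-\Pi v\|>\rho/8$ have probability at most $1/M$. Make each of them a singleton.

The vectors $\Pi v$ lie in a ball of radius $\rho$ and dimension less than $L^2$. This ball can be covered by $17^{L^2}$ balls of radius $\rho/8$. Group the remaining states according to these balls. Every part has diameter at most $\rho/2$, and the entropy of the partition is at most
$$1+L^2\log17+\tfrac1M\cdot M<L^3/2.$$
This contradicts richness and proves the claim.

**Step 3: many pools can gain.** Discard the at most $g$ selected pools that meet $I$. Obtain $z^\circ$ from $z^I$ by resampling the remaining selected pools independently. Then $z^\circ$ has the same distribution as $z^I$. It is also independent of the states $s_P$ that these pools have in $z^I$.

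Reveal $z^\circ$ and the cell of each $s_P$. By the Chernoff bound, it is likely that at least $M^{21}/4$ of these cells are rich. On a rich cell, define
$$f(s)=\langle v(s),\,z^\circ-\bar z\rangle.$$
This function has mean zero. Apply Lemma 4 to $W_P$ and to the span of $L^2$ eigenvectors from Step 2. It shows that, likely, every revealed rich cell has
$$|f|\le\rho M\qquad\text{and}\qquad\mathbb E f^2\ge\lambda.$$
These bounds give $\mathbb E\max\{-f,0\}=\frac12\mathbb E|f|\ge\lambda/(2\rho M)$. Hence
$$\Pr\Big[f\le-\frac{\rho}{256M^3}\Big]\ge\frac1{256M^4}.$$

Now reveal the states $s_P$, which are independent and uniform in their cells. It is likely that at least $M^{16}$ of them have $f(s_P)\le-\rho/(256M^3)$. One at a time, move each of these pools to a state of its cell with $f\ge0$.

Such a move keeps $\phi_P$ fixed and keeps all items of $P$ off. The current point differs from $z^\circ$ only on selected pools. By (5) and (6), the move increases $p$ by at least
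$$\frac{\rho}{256M^3}-M^{22}\cdot M^{-26}\rho\cdot\sqrt{2M}\ \ge\ \frac{\rho}{M^4}.$$
The total increase is at least $\rho M^{12}$. □

In case (a), put $X_1=\emptyset$.

### A.4. Switching an Item

Call a change $s\to s'$ of a pool *quiet* if it alters only left bits and $\|u_P(s')-u_P(s)\|\le\rho$.

**Lemma 7.** *Every pool $P\subseteq U$ has an item, called its pivot, and a number $\kappa(P)$ with the following properties.*

1. *Let the pivot be on, and let the other items of $P$ have independent uniform off states. With probability at least $1/32$, some quiet change makes all items of $P$ off and changes $\phi_P$ by at least $-\kappa(P)$.*
2. *Let all items of $P$ have independent uniform off states. With probability at least $1/32$, some quiet change alters $\phi_P$ by at least $+\kappa(P)$.*

*Proof.* Given its right bits, a uniform state in $\Omega^P$ has entropy $2M/3$. Given its cell, it therefore has entropy at least $2M/3-M/6=M/2$. By subadditivity, the left bit of some item $i$ has entropy at least $1/2$ given the cell. This item is the pivot.

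For each cell, let $\mu$ be the fraction of its states that take the less frequent value of this bit. The binary entropy of $\mu$ is at most $2\sqrt\mu$. By Jensen's inequality, $\mathbb E\mu\ge1/16$. We can thus form at least $3^M/16$ disjoint pairs of states, each pair within one cell, in which item $i$ has states $10$ and $00$.

In both states of each pair, set the right bit of $i$ to 1. This gives disjoint pairs $(s^{\rm on},s^{\rm off})$ in which $i$ has states $11$ and $01$. Since $u_P$ is linear, moving between the two states of a pair is quiet.

Let $\kappa(P)$ be a median of $\phi_P(s^{\rm on})-\phi_P(s^{\rm off})$ over the pairs. At least $3^M/32$ pairs have a difference of at most $\kappa(P)$, which gives property 1. At least $3^M/32$ have a difference of at least $\kappa(P)$, which gives property 2. □

### A.5. Completing the Proof

**Pools for turning an item on.** Choose $gL^2$ disjoint pools in $U\setminus X_1$ greedily, each time taking an available pool with the largest $\kappa$. Call them the *reserve pools*. Let $U'$ be the set of items of $U\setminus X_1$ outside the reserve pools.

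If the process runs out of pools, then $|U'|<gM$. In that case there are at most $L^{400}$ items in total, and we let $X$ contain all of them.

Otherwise, some group $j^*$ contains at least $L^2$ reserve pools. Every reserve pool $P'$ satisfies
$$\kappa(P')\ge\kappa(P)\qquad\text{for all pools }P\subseteq U'. \tag{7}$$

**Pools for turning an item off.** For $i\in U'$, take a maximal family of pools in $U'$ that have pivot $i$ and pairwise meet only in $i$. Call $i$ *bad* if this family has fewer than $L^2$ members.

For a bad item $i$, let $Y_i$ be the union of its family with $i$ removed. Then $|Y_i|\le L^2M$. By maximality, every pool in $U'$ with pivot $i$ meets $Y_i$.

Suppose that a group has $M(2L^2M+1)$ bad items. By (F1), we can choose $M$ of them so that none lies in the set $Y_i$ of another. They form a pool that avoids the set $Y_i$ of its own pivot, which is a contradiction.

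Let $X$ consist of the bad items and the items outside $U'$. Then
$$|X|\le(L+1)M^{77}+M^{23}+gL^2M+gM(2L^2M+1)\le M^{80}=L^{400}.$$

**The exchange.** Let $I$ contain an item $i\notin X$ from a group $j\ne j^*$. Fix $L^2$ pools from the family of $i$. They contain no other item of $I$, and their states outside $i$ are independent. Also fix $L^2-1$ reserve pools in group $j^*$ that avoid $I$.

The following events are all likely at $z^I$:

- one of the fixed pools $P$ with pivot $i$ admits the change in Lemma 7(1);
- one of the fixed reserve pools $P'$ admits the change in Lemma 7(2);
- the bound of Lemma 4(1) holds for the subspace of each fixed pool;
- in case (b), the gain in Lemma 6 is available.

Assume that they all hold. Apply the gain in case (b), then the change on $P$, and then the change on $P'$. These three operations act on disjoint sets of items. In the resulting point $z'$, every item of group $j$ is off. Hence $p(z')\le0$.

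We compare $p(z')$ with $p(z^I)$ using (5). By (7), the $\phi$-terms of the two quiet changes sum to at least $\kappa(P')-\kappa(P)\ge0$.

In case (a), a quiet change alters the integer vector $u$ by at most $1/2$ in norm, and therefore not at all. The inner products in (5) vanish, so $p(z')\ge p(z^I)$.

In case (b), each quiet change is made at a point that differs from $z^I$ in at most $M^{23}+M$ bits. Its inner product in (5) is therefore at least
$$-\rho\big(M+\sqrt{M^{23}+M}\big)\ge-2\rho M^{23/2}.$$
It follows that
$$p(z')\ge p(z^I)+\rho M^{12}-4\rho M^{23/2}\ge p(z^I).$$

In both cases, $p(z^I)\le p(z')\le0$. So $p(z^I)>0$ requires one of the likely events to fail, which has probability at most $2^{-gL}$. □

## B. Proof of Lemma 3

Let $\chi(\alpha,\beta,\gamma)=(-1)^{\sum_j\operatorname{Tr}(\alpha_j\beta_j\gamma_j)}$. Since $\chi=1$ on $\mathcal G$,
$$\Pr[p>0]=\mathbb E\big[\chi\cdot\mathbf 1_{p>0}\big].$$

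Put $K=2\lceil2^L\rceil+1$. The condition $p>0$ says that $p$ lies in a certain interval modulo $K$. The Fourier coefficients of the indicator of an interval in $\mathbb Z_K$ have absolute sum $O(\log K)=O(L)$.

Each character of $\mathbb Z_K$, evaluated at $p$, is a product $F_1(\alpha,\beta)F_2(\beta,\gamma)F_3(\alpha,\gamma)$ of functions of modulus 1. It therefore suffices to bound $|\mathbb E[\chi F_1F_2F_3]|$.

Apply the Cauchy–Schwarz inequality twice. The first application duplicates $\alpha$ and removes $F_2$. The second duplicates $\beta$ and removes $F_3$. This gives
$$\big|\mathbb E[\chi F_1F_2F_3]\big|^4\le\mathbb E_{\alpha,\alpha',\beta,\beta'}\Big|\mathbb E_\gamma(-1)^{\sum_j\operatorname{Tr}((\alpha_j-\alpha'_j)(\beta_j-\beta'_j)\gamma_j)}\Big|.$$
The inner expectation vanishes unless $(\alpha_j-\alpha'_j)(\beta_j-\beta'_j)=0$ for every $j$. That event has probability at most $(2/q)^r$. Taking fourth roots and summing over the characters proves the lemma. □
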